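# EXACT CONVERGENCE ORDER OF THE KING-WERNER METHOD AND SYSTEMS ON WHICH THE NEWTON METHOD IS FASTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the King-Werner method is at least as fast as the Newton method on each individual equation. At a simple zero of a real analytic system, each method has an exact R-order, attained from almost every nearby initial point. The answer is affirmative for scalar equations, at nondegenerate minimizers, and for almost every polynomial system $x+g(x)=0$ with prescribed nonlinear monomials. In general it is negative. For an explicit system of four quadratic equations, the Newton method has order $\sqrt6$ and the King-Werner method has order $1+\sqrt2$. For an analytic system of four equations, the Newton method terminates in four steps while the King-Werner order is still $1+\sqrt2$. Neither can happen with fewer equations.

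## 1. INTRODUCTION

Let $f$ be a real analytic map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, and let $x^*$ be a simple zero of $f$, that is, $f(x^*)=0$ and $f'(x^*)$ is invertible. The method of King [6] and Werner [13] starts from $x_0=y_0=z_0$ and computes

$$(1.1)\qquad \begin{aligned}x_{n+1}&=x_n-f'(y_n)^{-1}f(x_n),\\ z_{n+1}&=x_{n+1}-f'(y_n)^{-1}f(x_{n+1}),\qquad n=0,1,\dots,\\ y_{n+1}&=(x_{n+1}+z_{n+1})/2.\end{aligned}$$

The choice $y_n=x_n$ gives the Newton method instead. Both methods need one value of $f$ and one of $f'$ per step, and their guaranteed orders are $1+\sqrt2$ and $2$. Convergence criteria for (1.1) were found by Han and Wang [5] and by Wang, Li and Lai [12]. Ye, Li and Hou [14] unified these criteria and estimated the convergence ball; see also [1]. The usual reason for preferring (1.1) is that it gains order without further evaluations.

A guaranteed order, however, describes the worst equation in a class. The same is true of the order barriers recently proved for methods without memory [2, 3]. On a given equation either method may do better than its guarantee. It is therefore natural to ask: *is the King-Werner method at least as fast as the Newton method on every equation?*

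Section 2 defines the exact orders $\rho_K$ and $\rho_N$ of the two methods at $x^*$. In Section 3 we prove $\rho_K\ge\rho_N$ for several large classes of equations. In Section 4 we show that at the zero $0$ of the system

$$(1.2)\qquad \xi_1+\xi_3^2-4\xi_2\xi_4=0,\quad \xi_2+\xi_1^2=0,\quad \xi_3+2\xi_1\xi_2=0,\quad \xi_4+\xi_2^2=0$$

one has $\rho_K=1+\sqrt2<\sqrt6=\rho_N$. After suitable terms of higher degree are added, the Newton method terminates in four steps while $\rho_K$ is unchanged. Section 5 gives a planar example, determines the least dimensions in which these phenomena occur, and describes a switching rule that avoids the loss on polynomial systems with rational coefficients and a rational zero.

Several of our tools are borrowed. The growth of orders of vanishing under iteration is studied in complex dynamics [4], as is the growth of iterates of homogeneous maps [11]. Lower bounds for R-orders from coupled componentwise estimates appear in [10], and the algebra attached to a quadratic map appears in [7]. As far as we know, the two methods have not previously been compared equation by equation.

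## 2. PRELIMINARIES

We use the maximum norm. The R-order of a sequence $x_n\to x^*$ is $\liminf_n|\log\|x_n-x^*\||^{1/n}$, which is $\infty$ if the sequence terminates; see [8, 9]. By affine invariance we may assume

$$x^*=0,\qquad f(x)=x+g(x),\qquad g=g_2+g_3+\cdots,$$

with $g_k$ homogeneous of degree $k$. Then (1.1) becomes

$$(2.1)\qquad \begin{aligned}x_{n+1}&=(I+g'(y_n))^{-1}\big(g'(y_n)x_n-g(x_n)\big),\\ z_{n+1}&=(I+g'(y_n))^{-1}\big(g'(y_n)x_{n+1}-g(x_{n+1})\big).\end{aligned}$$

Fix $r\in(0,1/4)$ such that $g$ is holomorphic near the complex ball $\|x\|\le4r$ and $\|g'\|\le1/5$ there. For both methods, (2.1) gives $\|z_{n+1}\|\le\|x_{n+1}\|\le\|x_n\|/2$. Hence $x_n$ is a holomorphic function of $x_0$ on this ball. Write $\operatorname{ord}$ for the lowest degree occurring in a power series, and put

$$m_n=\operatorname{ord}x_n,\qquad E_n=-\log\max\{\|x_n\|:x_0\in\mathbb C^d,\ \|x_0\|\le2r\}.$$

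**Definition 2.1.** The *exact order* of the method is $\rho=\liminf E_n^{1/n}$, and its *formal order* is $\sigma=\liminf m_n^{1/n}$. The subscripts $K$ and $N$ refer to the King-Werner and Newton methods.

**Lemma 2.1.** *Let $P$ be a closed polydisc centered at $0$. Let $F_n\not\equiv0$ be holomorphic maps near $4P$ with $\|F_n\|<1$, and put $H_n=-\log\max_{2P}\|F_n\|$. Then $-\log\|F_n(w)\|=O(n^2H_n)$ for almost every real $w\in P$.*

*Proof.* The harmonic measure of $\{|w|<4\}\setminus[-1,1]$, seen from any point with $|w|=2$, dominates a fixed positive multiple $c$ of Lebesgue measure on $[-1,1]$. This follows by comparison with the upper half-disc and Harnack's inequality. Thus $u(w)\le c\int_{-1}^1u$ for subharmonic $u\le0$ and $|w|=2$.

Some component $F$ of $F_n$ satisfies $\log|F|=-H_n$ at a point of the distinguished boundary of $2P$. Applying the inequality in each variable gives

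$$\int_{P\text{ real}}-\log\|F_n\|\le CH_n.$$

Hence $\sum_n(n^2H_n)^{-1}|\log\|F_n\||$ is finite almost everywhere. ∎

Consequently, **the R-order of $\{x_n\}$ is at least $\rho$ for every real $x_0$ with $\|x_0\|\le r$, and equals $\rho$ for almost every such $x_0$.** In particular, $\rho$ does not depend on $r$.

Call $f$ *arithmetic* if, for some positive integer $q$, every $q^{k-1}(k-1)!\,g_k$ has integer coefficients. A polynomial system with rational coefficients and a rational zero is arithmetic.

**Lemma 2.2.** *For both methods $\rho\ge\sigma$, with equality if $f$ is arithmetic.*

*Proof.* The Schwarz lemma gives

$$(2.2)\qquad \|x_n\|\le4r\,(\|x_0\|/4r)^{m_n},$$

so $E_n\ge m_n\log2$.

Let $f$ be arithmetic. Consider the vector series without constant term whose coefficients of degree $m$ are integer multiples of $1/((2q)^{m-1}(m-1)!)$. If $x,z,h$ belong to this class, so do $g(h)$ and $g'((x+z)/2)h$, because

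$$(k-1)!\prod_{i=1}^k(j_i-1)!\quad\text{divides}\quad(j_1+\dots+j_k-1)!.$$

By (2.1) and the Neumann series, every $x_n$ belongs to the class. If $m_n<\infty$, Cauchy's estimate for a nonzero coefficient of degree $m_n$ gives $E_n=O(m_n\log m_n)$. Thus $\rho\le\sigma$. ∎

Let $x\cdot y$ be the symmetric bilinear product with $x\cdot x=g_2(x)$. It need not be associative. We denote by $\mathcal O[k]$ a series of order at least $k$.

**Lemma 2.3.** *The King-Werner iterates satisfy*

$$(2.3)\qquad x_{n+1}=x_n\cdot z_n+\mathcal O[3m_n],\qquad z_{n+1}=x_{n+1}\cdot(x_n+z_n)+\mathcal O[m_{n+1}+2m_n],$$

$$(2.4)\qquad m_{n+1}\ge2m_n,\qquad \operatorname{ord}z_{n+1}\ge m_{n+1}+m_n,\qquad m_{n+2}\ge2m_{n+1}+m_n.$$

*In particular $\sigma_K\ge1+\sqrt2$. The same relations hold for orders in $t$ when $x_0$ is a power series in $t$ vanishing at $0$.*

*Proof.* Suppose $\operatorname{ord}z_n\ge m_n$, as is the case for $n=0$. Then

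$$g'(y_n)h=(x_n+z_n)\cdot h+\mathcal O[2m_n+\operatorname{ord}h].$$

Substitution in (2.1) gives the first formula of (2.3), hence $m_{n+1}\ge2m_n$, and then the second formula. The latter gives the bound on $\operatorname{ord}z_{n+1}$, which continues the induction. The last inequality of (2.4) now follows from the first formula at the next step. ∎

## 3. COMPARISON THEOREMS FOR THE KING-WERNER METHOD

**Theorem 3.1.** *Let $g_k$ be the first nonzero term of $g$, and suppose $g_k(e)=e$ for some nonzero $e\in\mathbb C^d$. Then*

$$\rho_N=k,\qquad \rho_K=\max\{k,1+\sqrt2\}.$$

*If $g\ne0$, such a vector exists when $d=1$, and also when $f=\nabla\varphi$ with $\varphi''(x^*)$ positive definite.*

*Proof.* By (2.1), $m_n\ge k^n$ for both methods. Lemmas 2.2 and 2.3 therefore give the lower bounds.

For the upper bounds take $x_0=te$. By induction, the leading term of $x_n$ has the form $c_nt^{\nu_n}e$, with the following recursions.

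- For the Newton method, $\nu_n=k^n$ and $c_{n+1}=(k-1)c_n^k$.
- For the King-Werner method with $k\ge3$, the series $z_n$ has higher order than $x_n$ when $n\ge1$. Hence $\nu_n=k^n$, $c_1=k-1$ and $c_{n+1}=(k2^{1-k}-1)c_n^k$ for $n\ge1$.
- For the King-Werner method with $k=2$, (2.3) gives $\nu_{n+1}=2\nu_n+\nu_{n-1}$, $c_0=c_1=1$, $c_2=2$ and $c_{n+1}=c_n^2c_{n-1}$ for $n\ge2$.

In each case $c_n\ne0$ and $|\log|c_n||=O(\nu_n)$. Cauchy's estimate gives $E_n=O(\nu_n)$, as required.

Since $e$ may be multiplied by a complex number, it suffices for the last assertion to find $e\ne0$ with $g_k(e)=\mu e$ and $\mu\ne0$. This is trivial for $d=1$. If $f=\nabla\varphi$ and $H=\varphi''(x^*)$, then $g_k=H^{-1}\nabla\varphi_{k+1}$, where $\varphi_{k+1}$ is a nonzero form of degree $k+1$. A maximizer $e$ of $|\varphi_{k+1}|$ on the ellipsoid $x^THx=1$ has the required property, with $\mu=(k+1)\varphi_{k+1}(e)$. ∎

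Sparse systems need not have such a vector $e$. The next theorem covers almost all of them.

**Theorem 3.2.** *Fix finite sets $S_1,\dots,S_d$ of multi-indices of degree at least two, and let the $i$-th component of $g$ be $\sum_{\alpha\in S_i}\lambda_{i\alpha}x^\alpha$. Then $\rho_K\ge\rho_N$ for almost every real coefficient vector $\lambda$.*

*Proof.* Define $w_0=(1,\dots,1)$ and

$$w_{n+1,i}=\min_{\alpha\in S_i}\sum_j\alpha_jw_{n,j},$$

with $\min\emptyset=\infty$ and $0\cdot\infty=0$. By monotonicity and homogeneity, $w_{n+1}\ge2w_n$. Put $\mu_n=\min_iw_{n,i}$.

If $y$ and $h$ have componentwise orders at least $w_n$, then $g(h)$ and $g'(y)h$ have componentwise orders at least $w_{n+1}$. By (2.1), the iterates $x_n,z_n$ of either method therefore have orders at least $w_n$. Hence $\rho_K\ge\liminf\mu_n^{1/n}$ for every $\lambda$, and we may assume that all $\mu_n$ are finite.

For the Newton method,

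$$x_{n+1,i}=\sum_{\alpha\in S_i}(|\alpha|-1)\lambda_{i\alpha}x_n^\alpha-\big(g'(x_n)x_{n+1}\big)_i.$$

When $w_{n+1,i}$ is finite, the last term has order greater than $w_{n+1,i}$. By induction, whenever $w_{n,i}$ is finite, the part of $x_{n,i}$ of that degree in $x_0$ is a nonzero polynomial in $(\lambda,x_0)$ with nonnegative integer coefficients. Its degree in $\lambda$ is less than $w_{n,i}$.

Thus $x_n$, as a function of $(\lambda,x_0)$, has a Taylor coefficient at least $1$ of total degree at most $2\mu_n$. Restrict $\lambda$ to an arbitrary fixed polydisc and choose $r$ uniformly. Cauchy's estimate and Lemma 2.1 give $|\log\|x_n\||=O(n^2\mu_n)$ for almost every $(\lambda,x_0)$. By Fubini's theorem, $\rho_N\le\liminf\mu_n^{1/n}$ for almost every $\lambda$. ∎

**Theorem 3.3.** *If $d\le3$ and $\rho_K=1+\sqrt2$, then $\rho_N=2$.*

*Proof.* Put $Q=g_2$ and $A_0=\mathbb C^d$, and let $A_{j+1}$ be the span of $A_j\cdot A_j$. These spaces decrease, and $W=A_3$ is spanned by $W\cdot W$.

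*Suppose first that $W=0$.* We show that $\rho_K>\tau:=1+\sqrt2$. Assume $m_i\ge c\tau^i$ for all $i\ge n$; this holds with $n=0$ and $c=1/2$. By Lemma 2.3, for $i\ge2$,

$$x_{i+1}=x_i\cdot(x_i\cdot x_{i-1})+\mathcal O[2m_i+m_{i-1}+m_{i-2}].$$

Put $T_0=x_{n+1}$, $T_1=x_{n+2}$ and $T_{j+1}=T_j\cdot(T_j\cdot T_{j-1})$. Induction gives

$$x_{n+1+j}=T_j+\mathcal O[c\tau^{n+1+j}+c\tau^n].$$

Also $T_{2j}$ and $T_{2j+1}$ take values in $A_j$, so $T_6=T_7=0$. Hence $m_i\ge c(1+\tau^{-8})\tau^i$ for $i=n+7,n+8$, and by (2.4) for all larger $i$. Repeating the argument gives $\sigma_K\ge\tau(1+\tau^{-8})^{1/7}>\tau$.

*Therefore $W\ne0$.* The components of $Q:W\to W$ are linearly independent quadratic forms. We claim that there are a linear surjection $\pi:W\to\mathbb C^j$, $j\ge1$, and a homogeneous quadratic self-map $R$ of $\mathbb C^j$ with dense image, such that $\pi\circ Q=R\circ\pi$.

If $Q(W)$ is dense in $W$, there is nothing to prove. Otherwise $\dim W=3$, and the projective image of $Q$ is dense in an irreducible plane curve other than a line. Restricting $Q$ to a general line shows that this curve is a conic. In a suitable basis the components thus satisfy $Q_1Q_3=Q_2^2$. Unique factorization gives $Q=(\alpha^2,\alpha\beta,\beta^2)$ with independent linear forms $\alpha,\beta$. Take $\pi=(\alpha,\beta)$ and $R(s,t)=\pi(s^2,st,t^2)$. The two components of $R$ are linearly independent, so its image is dense. This proves the claim.

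The image of the unit ball under $R$ contains a ball. By the Bernstein-Walsh inequality, there is $\kappa\in(0,1)$ such that

$$\max_{\|x\|\le1}\|F(R(x))\|\ge\kappa^m\max_{\|x\|\le1}\|F(x)\|$$

for every polynomial map $F$ of degree $m$. Apply this to the successive iterates $F=R^n$. It follows that the maxima of $\|R^n\|$, and hence of $\|Q^n\|$, on the unit ball are at least $\exp(-C2^n)$. Since $Q^n$ is the part of degree $2^n$ of the $n$-th Newton iterate, Cauchy's estimate gives $E_n=O(2^n)$. Thus $\rho_N=2$. ∎

## 4. SYSTEMS ON WHICH THE NEWTON METHOD IS FASTER

Throughout this section $d=4$ and

$$(4.1)\qquad \xi\cdot\eta=(\xi_3\eta_3-2\xi_2\eta_4-2\xi_4\eta_2,\ \ \xi_1\eta_1,\ \ \xi_1\eta_2+\xi_2\eta_1,\ \ \xi_2\eta_2).$$

Write $Q(\xi)=\xi^2=\xi\cdot\xi$ and $\xi^3=\xi\cdot\xi^2$. System (1.2) is $\xi+Q(\xi)=0$.

Associate with $\xi$ the polynomials $\ell(\xi)=\xi_1+\xi_2T$ and $U(\xi)=\xi_2+\xi_3T+\xi_4T^2$. Then

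$$U(\xi\cdot\eta)=\ell(\xi)\ell(\eta),\qquad (\xi\cdot\eta)_1=\langle U(\xi),U(\eta)\rangle,$$

where $\langle\ ,\ \rangle$ is the polarization of the discriminant. This explains the construction. To leading order the Newton method squares its error, and a square has discriminant zero. The King-Werner method multiplies two different errors and misses this cancellation.

**Lemma 4.1.** *If $f(\xi)=\xi+\xi^2+\theta\xi^3+\mathcal O[4]$ with $\theta\ne4/5$, then $\sigma_K=1+\sqrt2$.*

*Proof.* We start from $x_0=x=(t^{10},0,t^{10},t^9)$ and let $\nu_n$ be the order of $x_n$ in $t$. Since $m_n\le\nu_n$, it suffices by Lemma 2.3 to prove $\nu_n=O((1+\sqrt2)^n)$.

For a vector $v$ of nonzero monomials in $t$, write $u\sim v$ if there is a nonzero monomial $\kappa$ such that each component $u_i$ has leading term $\kappa v_i$. We show that, for $n=2,7,12,\dots$,

$$(4.2)\qquad x_n\sim(bc,1,a,s),\qquad z_n\sim(b,bc,1,a),$$

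where $a,b,c$ are nonzero monomials of degrees $0,1,10$, and $s$ is one of positive degree.

*The first two steps.* Expanding (2.1) by degree in $x$, we find

$$\begin{aligned}x_1&=x^2+2(\theta-1)x^3+\mathcal O[4],\\ z_1&=2x^3+(\theta-1)\,x^2\cdot x^2+(6\theta-8)\,x\cdot x^3+\mathcal O[5],\\ x_2&=x_1\cdot z_1-\tfrac\theta4\,x^2\cdot(x^2\cdot x^2)+\mathcal O[7]\\ &=2x^2\cdot x^3+\big(\tfrac{3\theta}4-1\big)x^2\cdot(x^2\cdot x^2)+(6\theta-8)\,x^2\cdot(x\cdot x^3)+4(\theta-1)\,x^3\cdot x^3+\mathcal O[7].\end{aligned}$$

For our initial point, a term of degree $k$ in $x$ has order at least $9k$ in $t$, and

$$x^2=t^{20}(1,1,0,0),\qquad x^3=t^{30}(-2/t,1,1,0),\qquad x^2\cdot x^3=t^{50}(0,-2/t,1-2/t,1).$$

The three products of degree six in $x_2$ have first components $-2t^{60}$, $0$ and $t^{60}$, respectively. Hence the componentwise leading terms of $x_2$ are

$$-4t^{49}\big(\tfrac{4-5\theta}8t^{11},\,1,\,1,\,-\tfrac t2\big),$$

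and $\nu_1=20$, $\nu_2=49$. Moreover $x_1+z_1=t^{20}(1,1,0,0)+O(t^{27})$, and (2.3) gives $z_2=x_2\cdot(x_1+z_1)+O(t^{89})$. The leading terms of $z_2$ are therefore

$$-4t^{69}\big(t,\,\tfrac{4-5\theta}8t^{11},\,1,\,1\big).$$

Thus (4.2) holds for $n=2$, with $a=1$, $b=t$, $c=(4-5\theta)t^{10}/8$ and $s=-t/2$. Also $\operatorname{ord}z_2=\nu_2+\nu_1$.

*A cycle of five steps.* Starting from (4.2), form the products $x_i\cdot z_i$ and $x_{i+1}\cdot x_i$ in turn. In the following table we keep the leading term of each component, and drop any displayed scalar factor before the next multiplication.

| $j$ | $x_{n+j}$ | $z_{n+j}$ |
|---|---|---|
| 0 | $(bc,\ 1,\ a,\ s)$ | $(b,\ bc,\ 1,\ a)$ |
| 1 | $(-a,\ b^2c,\ b,\ bc)$ | $(ab,\ -abc,\ -a,\ b^2c)$ |
| 2 | $-ab\,(1,\ a,\ -ac,\ b^2c^2)$ | $-a\,(3bc,\ 1,\ a,\ -b^2c)$ |
| 3 | $(-a^2c,\ 3bc,\ 1,\ a)$ | $-a\,(2a,\ ac,\ a^2c,\ -3bc)$ |
| 4 | $-ac\,(a,\ 2a^2,\ -6b,\ -3bc)$ | $-a^2(4a,\ ac,\ 2a^2c,\ -6bc)$ |
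| 5 | $4a^2(3bc,\ 1,\ 2a,\ ac/2)$ | $a\,(-12b,\ 3bc,\ 1,\ 2a)$ |

Two terms of lowest order meet in only four places, always in the first component:

- row 1, left: $a-2a$;
- row 2, right: $-abc-2abc$;
- row 4, left: $a^2c-2a^2c$;
- row 5, left: $-12a^2bc+24a^2bc$.

None of these sums vanishes. Row 5 again has the form (4.2), with $(a,b,c,s)$ replaced by $(2a,-12b,-c/4,ac/2)$.

*The omitted terms.* We check by induction on $i\ge2$ that the table describes the true iterates and that $\operatorname{ord}z_i=\nu_i+\nu_{i-1}$. Every vector in parentheses has order $0$. With the scalar factors included, the entries of the left column have degree at most $23$, and those of the right column have degree at most $12$.

Thus each component of $x_i\cdot z_i$ has order at most $2\nu_i+\nu_{i-1}+23$. The remainder in (2.3) has order at least $3\nu_i$, which is larger because $\nu_i-\nu_{i-1}\ge29$.

Likewise, each component of $x_{i+1}\cdot x_i$ has order at most $\nu_{i+1}+\nu_i+12$. By Lemma 2.3, $z_{i+1}-x_{i+1}\cdot x_i$ has order at least $\nu_{i+1}+\nu_i+\nu_{i-1}$, which is larger because $\nu_{i-1}\ge20$. The scalar factors on the right have degree $0$, so $\operatorname{ord}z_{i+1}=\nu_{i+1}+\nu_i$. This completes the induction.

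Finally, the scalar factors on the left have degree at most $10$. Hence

$$\nu_{i+1}\le2\nu_i+\nu_{i-1}+10\qquad(i\ge2),$$

which gives the required bound. ∎

The main results are the following two theorems.

**Theorem 4.1.** *At the zero $0$ of the quadratic system (1.2),*

$$\rho_K=1+\sqrt2,\qquad\rho_N=\sqrt6.$$

*Proof.* The system is arithmetic, so by Lemma 2.2 we need only find the formal orders. Lemma 4.1 with $\theta=0$ gives $\sigma_K$.

The Newton iterates satisfy exactly $x_{n+1}=x_n\cdot(x_n-2x_{n+1})$. Put $\ell_n=\ell(x_n)=p_n+q_nT$ and $U_n=U(x_n)$. Then

$$(4.3)\qquad U_{n+1}=\ell_n(\ell_n-2\ell_{n+1}),\quad q_{n+1}=p_n(p_n-2p_{n+1}),\quad p_{n+1}=\langle U_n,U_n-2U_{n+1}\rangle.$$

Write $[p+qT,\,p'+q'T]=pq'-qp'$. For linear polynomials $A,B,C,D$ one has the identity

$$\langle AB,CD\rangle=-[A,C][B,D]-[A,D][B,C].$$

With $\Delta_n=p_{n-1}q_n-q_{n-1}p_n$, this identity and (4.3) give, for $n\ge1$,

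$$p_{n+1}=8\Delta_n\big(\Delta_n+[\ell_n-\ell_{n-1},\ell_{n+1}]\big).$$

Substitute for $q_{n+1}$ and move the multiples of $p_{n+1}$ to the left. We obtain

$$(4.4)\qquad (1+\mathcal O[1])\,p_{n+1}=8\Delta_n\big(\Delta_n+(p_n-p_{n-1})p_n^2\big).$$

Let $\alpha_n=2\cdot6^{(n-1)/2}$. We claim that

$$\operatorname{ord}p_n\ge\alpha_n,\qquad \operatorname{ord}q_n\ge2\alpha_{n-1},$$

with $\operatorname{ord}p_n=\alpha_n$ for odd $n$. This is clear for $n=0,1$. Assume it up to $n$. Then $p_{n-1}q_n$ has order at least $3\alpha_{n-1}$, while

$$\operatorname{ord}(q_{n-1}p_n)\ge\tfrac8{\sqrt6}\alpha_{n-1}>3\alpha_{n-1},\qquad \operatorname{ord}\big((p_n-p_{n-1})p_n^2\big)\ge\alpha_{n-1}+2\alpha_n>3\alpha_{n-1}.$$

So (4.4) gives $\operatorname{ord}p_{n+1}\ge6\alpha_{n-1}=\alpha_{n+1}$, and (4.3) gives $\operatorname{ord}q_{n+1}\ge2\alpha_n$. If $n-1$ is odd, (4.3) shows that $\operatorname{ord}q_n=2\alpha_{n-1}$. In that case $p_{n-1}q_n$ has order exactly $3\alpha_{n-1}$, and $\operatorname{ord}p_{n+1}=\alpha_{n+1}$. The claim follows.

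The remaining components of $x_n$ are coefficients of $\ell_{n-1}(\ell_{n-1}-2\ell_n)$. Since $m_n$ is increasing, it lies between two positive multiples of $6^{n/2}$. Hence $\sigma_N=\sqrt6$. ∎

**Theorem 4.2.** *Let $f$ be the time-one map, near $0$, of the differential equation $\dot\xi=Q(\xi)$. From every initial point near $0$, the Newton method reaches the zero in at most four steps, whereas $\rho_K=1+\sqrt2$.*

*Proof.* Let $\phi_s$ be the flow. By homogeneity, $f(sx)=s\phi_s(x)$. Differentiation at $s=1$ gives

$$f'(x)x=f(x)+Q(f(x))=f(x)+f'(x)Q(x).$$

Thus the Newton map of $f$ is exactly $Q$.

For $n\ge1$, the polynomial $U(x_n)$ is a square. Hence the first component of $x_n$ vanishes for $n\ge2$, and the second vanishes for $n\ge3$. Therefore $\ell(x_3)=0$ and $x_4=0$.

Let $D$ denote differentiation along the vector field $Q$. The Lie series

$$f(\xi)=\sum_{j\ge0}\frac{D^j\xi}{j!}=\xi+\xi^2+\xi^3+\mathcal O[4]$$

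shows that $f$ is arithmetic. Lemma 2.2 and Lemma 4.1 with $\theta=1$ give $\rho_K=1+\sqrt2$. ∎

## 5. COROLLARIES AND FURTHER EXAMPLES

**Corollary 5.1.** *For every $M$ there is a system of four polynomial equations with rational coefficients and a simple zero at which $\rho_N>M$ and $\rho_K=1+\sqrt2$.*

*Proof.* Truncate the map of Theorem 4.2 at degree $k\ge3$. Lemmas 2.2 and 4.1 still apply. The Newton map is now $Q+\mathcal O[k+1]$, so its fourth iterate is $\mathcal O[k+1]$. Hence $\rho_N\ge(k+1)^{1/4}$. ∎

**Remark 5.1.** Definiteness cannot be omitted from Theorem 3.1. Take $\varphi(\xi,\eta)=\eta^Tf(\xi)$, with $f$ from Theorem 4.2. For either method applied to $\nabla\varphi=0$, the $\xi$-components are the iterates for $f$. At this nondegenerate saddle point the Newton method terminates in five steps, while $\rho_K=1+\sqrt2$.

**Example 5.1.** Let

$$f(u,v)=\big(u+uv-\tfrac12u^3,\ \ v+\tfrac13u^2v^2-\tfrac12u^4v+\tfrac15u^6\big).$$

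We show that $\rho_K=3<\sqrt{11}\le\rho_N$. The system is arithmetic, so formal orders suffice.

If $y$ and $h$ have componentwise orders at least $(w,2w)$ and $(i,j)$, then $g'(y)h$ has orders at least

$$(5.1)\qquad \big(\min\{i+2w,\,j+w\},\ \min\{i+5w,\,j+4w\}\big).$$

Suppose $x_n,z_n$ have orders at least $(w,2w)$. By (2.1) and (5.1), $x_{n+1}$ has orders at least $(3w,6w)$. Moreover, both $z_{n+1}$ and $x_{n+1}-g'(y_n)x_n+g(x_n)$ have orders at least $(5w,8w)$. Starting with $w=1/2$, we obtain $\sigma_K\ge3$.

Now start the King-Werner method at $(t,0)$, and let $u_n$ be the first component of $x_n$. Then $u_1=-t^3+\cdots$. For $n\ge1$, the estimates above allow us to replace $y_n$ by $x_n/2$ in the leading term, which gives $u_{n+1}=u_n^3/8+\cdots$. Hence $m_n\le3^n$ and $\sigma_K=3$.

For the Newton method,

$$g'(x)x-g(x)=(a,a^2),\qquad a=a(x)=u(v-u^2).$$

If $x_n$ has orders at least $(w,2w)$, then $x_{n+1}=(a+\mathcal O[5w],\,a^2+\mathcal O[8w])$, where $a=a(x_n)$ has order at least $3w$. Thus $a(x_{n+1})$ has order at least $11w$. By (5.1), $x_{n+2}$ has orders at least $(11w,22w)$. Hence $\sigma_N\ge\sqrt{11}$.

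Theorems 3.1, 3.3 and 4.1 and Example 5.1 together give the following.

**Corollary 5.2.** *Among real analytic systems with a simple zero, the least dimension in which $\rho_N>\rho_K$ occurs is two. The least dimension in which $\rho_N>\rho_K=1+\sqrt2$ occurs is four.*

Finally, we describe a switching rule. A *$k$-block* consists of $k$ steps of one of the two methods, started afresh at the current point. Its *gain* is

$$\log\|f(x_{\rm end})\|\,/\,\log\|f(x_{\rm start})\|.$$

At stage $k=1,2,\dots$, perform one $k$-block of each method. Then perform $k$ further $k$-blocks, each time using the method whose latest gain is larger. Stop if the residual vanishes. Each step still costs one value of $f$ and one of $f'$.

**Corollary 5.3.** *From every initial point sufficiently near $x^*$, this rule converges with R-order at least $\max\{\sigma_N,\sigma_K\}$. If $f$ is arithmetic, this number equals $\max\{\rho_N,\rho_K\}$.*

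*Proof.* Every step at least halves the error, and the residual is comparable to the error. By (2.2), for large $k$ every $k$-block has gain at least $m_k/2\ge1$, where $m_k$ belongs to the method used.

Fix $\tau$ with $1<\tau<\max\{\sigma_N,\sigma_K\}$. For large $k$, a method with the larger formal order always has gain at least $\tau^k$. Once the other method records a gain below $\tau^k$, it is not used again in that stage. So at most one block of each late stage has gain below $\tau^k$.

Among the first $n$ steps, these blocks and the unfinished one account for $O(n^{2/3})$ steps. Hence $|\log\|x_n\||\ge\tau^{\,n-o(n)}$, and the R-order is at least $\tau$. The last assertion is Lemma 2.2. ∎
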